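# Generic Identifiability of Fully Measured Sparse Differential-Algebraic Systems

Claude

*Autonomous unpublished manuscript*

The coefficients of a differential-algebraic equation (DAE) can be unidentifiable even when every variable is measured. This paper determines which sparsity patterns are responsible, for regular linear DAEs of any order and index that are *gap-free*: each derivative in an equation is accompanied by all lower derivatives of the same variable, with independent generic coefficients. Exact static relations, such as conservation laws, are allowed. The data are one generic noise-free trajectory, with sufficiently exciting inputs if there are any, and the unknown coefficients of a variable in an equation are those below a given order. We prove a min–max formula for the number of unidentifiable directions, computable in deterministic polynomial time. The same count decides whether one trajectory determines an unknown analytic law of an autonomous nonlinear DAE near a stable equilibrium with generic gap-free linearization. For semi-explicit first-order patterns with gaps and a nonsingular system matrix, a matching criterion remains exact up to index two and can fail at index three. At unrestricted index, their identifiability problem is equivalent to symbolic determinant identity testing.

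## 1 Introduction

A DAE imposes more constraints than it displays. Differentiating some equations and substituting others produces further relations among the variables [2]. If such a relation involves only the terms of one equation, it can be added to that equation without changing the trajectories. No amount of data then determines the coefficients.

Montanari, Lamoline, Bereza and Gonçalves [1] gave a rank test for the local identifiability of DAEs. They found that a fully measured linear DAE can fail it and that the outcome depends on sparsity. They anticipated generic conditions based on the sparsity pattern [1, Sec. 4.3], and left open which model structures are identifiable, even in the linear case.

Several neighboring questions are understood. For static constraints there is the rank condition of econometrics [3]. For linear ordinary differential equations (ODEs), identifiability from one trajectory has been characterized algebraically [4, 5] and studied for sparse matrices [6]. Descriptor systems admit frequency-domain tests [7]. For externally excited networks of transfer functions, generic conditions are expressed by disjoint paths [8, 9]. These results do not give a combinatorial criterion for the hidden constraints of a high-index DAE.

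The difficulty is that differentiation repeats coefficients. Matchings and matroid intersection compute the rank of a matrix whose free entries are independent [10], but in a derivative array each coefficient recurs along a diagonal. Structural methods do determine certain totals, such as the number of degrees of freedom [11, 12] and the sums of the minimal indices of a pencil [13]. Identifiability requires ranks at specified derivative orders. Poljak [14] showed, for truncated controllability matrices, that repetition can lower such ranks.

This paper proves that, in gap-free models, repetition does not lower the ranks needed for identifiability (Section 2). The result is a necessary and sufficient condition at every index (Section 3), which also applies to nonlinear laws near a generic stable equilibrium (Section 3.1). It answers the sparsity question of [1] under full-state measurement whenever each differential variable has a self-loop. Section 3.2 shows that an efficient criterion for patterns without self-loops would solve Edmonds' problem. Section 4 gives examples.

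**Notation.** Let $\mathbb N=\{0,1,\dots\}$. For integer vectors, $|c|$ is the sum of the entries, $\le$ is componentwise, and $\vee$ is the componentwise maximum. For a polynomial vector, $\deg f<c$ means $\deg f_a<c_a$ for every $a$, with $\deg 0=-\infty$. The submatrix of $K$ with rows $I$ and columns $J$ is $K[I,J]$. A property is *generic* if it holds outside a proper algebraic subset of the coefficient space.

## 2 Relations Along a Trajectory

Consider $m$ equations in $n\ge m$ variables,

$$
P\!\left(\tfrac{d}{dt}\right)x=0,\qquad P(s)=K+T(s). \tag{1}
$$

The last $n-m$ variables are inputs, so $m=n$ is the autonomous case. Let $P_0$ consist of the first $m$ columns of $P$. Signals are smooth and are observed on an interval of positive length.

**Assumption 1 (Gap-free structure).** The real matrix $K$ is fixed and arbitrary. There are a set $\mathcal E$ of positions and orders $\sigma_{ij}\in\mathbb N$ such that

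$$
T_{ij}(s)=t_{ij0}+t_{ij1}s+\dots+t_{ij\sigma_{ij}}s^{\sigma_{ij}}\quad\text{for }(i,j)\in\mathcal E,
$$

and $T_{ij}=0$ elsewhere. The *free coefficients* $t_{ijk}$ vary independently.

**Assumption 2 (Regularity and excitation).** The polynomial $\det P_0(s)$ is nonzero. The inputs satisfy no nontrivial homogeneous linear differential equation with constant coefficients.

For example, the inputs $e^{t^2},e^{2t^2},\dots$ qualify. For given inputs, the solutions of (1) form an affine space of dimension $\deg\det P_0$. "Almost every trajectory" refers to Lebesgue measure on this space.

**Lemma 1.** *Let $P$ be any polynomial matrix for which Assumption 2 holds and $\det P_0$ has simple roots. For almost every trajectory $x$, the polynomial rows $r$ with $r(d/dt)x=0$ are exactly the rows $qP$ with $q$ polynomial. Under Assumptions 1 and 2, the roots of $\det P_0$ are generically simple.*

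*Proof.* See the Appendix. □

For $\tau\in\mathbb N^n$, let $\mathcal X(\tau)$ be the list of the $|\tau|$ functions $x_j^{(k)}$ with $0\le k<\tau_j$. Put $\bar\sigma=\max\sigma_{ij}$. The *derivative array* $D_\mu(\tau)$ has rows $(i,k)$ with $0\le k<\mu$ and columns $(j,l)$ with $\tau_j\le l<\mu+\bar\sigma$. Its entry is the coefficient of $s^l$ in $s^kP_{ij}(s)$. Since $q\mapsto qP$ is injective, Lemma 1 gives

$$
\begin{aligned}
\dim\operatorname{span}\mathcal X(\tau)&=|\tau|-\dim\{q:\deg qP<\tau\}\\
&=|\tau|-m\mu+\operatorname{rank}D_\mu(\tau).
\end{aligned} \tag{2}
$$

The second equality holds once $\mu$ exceeds the degrees of all such multipliers $q$. By Cramer's rule, $\mu\ge\max_j\tau_j+(m-1)\bar\sigma$ is enough.

### 2.1 Counting formula

Select the derivatives of equation $i$ of orders below $c_i$, and those of variable $j$ of orders below $d_j$.

**Definition 1.** A pair $(c,d)\in\mathbb N^m\times\mathbb N^n$ is *closed* if

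$$
d_j\ge c_i+\sigma_{ij}\quad\text{whenever }(i,j)\in\mathcal E\text{ and }c_i>0.
$$

With $I_k=\{i:c_i>k\}$ and $J_k=\{j:d_j\le k\}$, its *value* is

$$
\operatorname{val}(c,d)=|d|-|c|+\sum_{k\ge0}\operatorname{rank}K[I_k,J_k].
$$

The value counts selected signals minus selected equations. The last term accounts for the equations spent on eliminating unselected signals, which can enter only through $K$.

Let $\widehat D_\mu(\tau)$ be obtained from $D_\mu(\tau)$ by replacing each *occurrence* of a free coefficient with a new indeterminate.

**Theorem 1 (Dimension of the observed signals).** *Suppose Assumptions 1 and 2 hold, and let $\tau\in\mathbb N^n$.*

1. *For every $\mu$, the generic rank of $D_\mu(\tau)$ equals the rank of $\widehat D_\mu(\tau)$.*
2. *For generic coefficients and almost every trajectory, the dimension of $\operatorname{span}\mathcal X(\tau)$ is*

$$
\rho(\tau):=\min\{\operatorname{val}(c,d):(c,d)\text{ closed},\ d\ge\tau\}. \tag{3}
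$$

*Proof.* See the Appendix. □

The theorem rests on a statement about polynomial kernels. Let $V\subseteq\mathbb R^N$ be a fixed subspace. Let $M(s)$ be an $n\times N$ matrix in which each entry $M_{ba}$ is either zero or a polynomial with free coefficients in all degrees $0,\dots,\sigma_{ba}$. For $c\in\mathbb N^N$, let $V(c)$ be the space of polynomial vectors $f$ with coefficients in $V$ and $\deg f<c$. Given $\tau\in\mathbb N^n$, define

$$
\begin{aligned}
d_b(c)&=\max\big(\{\tau_b\}\cup\{c_a+\sigma_{ba}:M_{ba}\ne0,\ c_a>0\}\big),\\
g(c)&=\dim V(c)-|d(c)|+|\tau|.
\end{aligned} \tag{4}
$$

**Lemma 2.** *For $\gamma\in\mathbb N^N$, let $Z=\{f\in V(\gamma):\deg Mf<\tau\}$. For generic $M$,*

$$
\dim Z=\max_{0\le c\le\gamma}g(c).
$$

*Proof sketch.* The argument adapts the Halmos–Vaughan proof of Hall's theorem [15]. An intermediate maximizer splits the problem into two smaller ones. If there is none, we lower the degree of one entry. This erases a whole diagonal of the array, but changes each count $g(c)$ by at most one, because the next coefficient is still free. When all entries are constant, the powers of $s$ decouple and Rado's theorem applies. The full proof is in the Appendix. □

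### 2.2 Relation to special cases

**Degrees of freedom.** Let $m=n$ and $K=0$, and take every $\tau_j$ large. Then $\rho(\tau)=\deg\det P$, which is the number $|d|-|c|$ given by Pryce's offsets [12]. Formula (3) extends this count from the whole state to any list $\mathcal X(\tau)$.

**Observability indices.** For ODEs with self-loops, spanning forests give an upper bound on the number of output derivatives needed to reconstruct the state [16]. Theorem 1 gives the exact rank at every order, so the gap of [14] does not occur in this case.

**Corollary 1 (Observability ranks of ODEs with self-loops).** *Let $A$ have independent free entries on a pattern containing the diagonal, and let $C$ select a set $Y$ of states. Form a graph on the vertices $(j,l)$, $0\le l<k$, with an arc $(j,l)\to(i,l+1)$ whenever $A_{ij}$ is free. The generic rank of the matrix with block rows $C,CA,\dots,CA^{k-1}$ is the maximum number of vertex-disjoint paths from layer $0$ to $Y\times\{0,\dots,k-1\}$.*

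*Proof.* Multiplying the rows of $sI-A$ by independent nonzero scalars gives a gap-free model and changes no ranks. Take $\tau_j=k$ on $Y$ and $\tau_j=0$ elsewhere. The required rank is $\dim\operatorname{span}\mathcal X(\tau)$.

Since $(sI-A)^{-1}$ is strictly proper, (2) holds with $\mu=k-1$. By Theorem 1, the rank of the array is the size of a maximum matching in its pattern. The duality between transversal matroids and strict gammoids [17] identifies (2) with the stated number of paths. □

## 3 Identifiability of Sparse Descriptor Systems

Let the unknown vector $\theta$ consist of the coefficients $t_{ijk}$ with $k<\tau_{ij}$. Here $0\le\tau_{ij}\le\sigma_{ij}+1$ on $\mathcal E$, and $\tau_{ij}=0$ elsewhere. Write $\tau_i=(\tau_{ij})_j$. The remaining free coefficients are known, and genericity refers to known and unknown coefficients together.

**Definition 2.** The vector $\theta$ is *identifiable from $x$* if no other value of $\theta$ gives a model (1) satisfied by $x$. It is *generically identifiable* if this holds for generic coefficients and almost every trajectory.

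For a given $x$, equation (1) is affine in $\theta$. Local and global identifiability therefore coincide.

**Theorem 2 (Identifiability of gap-free linear DAEs).** *Suppose Assumptions 1 and 2 hold and all variables are measured. Put $\mu=m\bar\sigma+1$. The following are equivalent:*

1. *$\theta$ is generically identifiable;*
2. *for each $i$, every closed pair with $d\ge\tau_i$ has value at least $|\tau_i|$;*
3. *for each $i$, the matrix $\widehat D_\mu(\tau_i)$ has full row rank.*

*More precisely, for generic coefficients and almost every trajectory, the values of $\theta$ consistent with the data form an affine space of dimension*

$$
\sum_{i=1}^m\big(|\tau_i|-\rho(\tau_i)\big). \tag{5}
$$

*For rational $K$, this number is computable deterministically in time polynomial in $n$, $\bar\sigma$ and the bit size of $K$.*

*Proof.* A change in the unknown coefficients of equation $i$ is consistent with $x$ exactly when it is a linear relation among the functions in $\mathcal X(\tau_i)$. Different equations have different unknowns. Theorem 1 and (2) therefore give (5) and the equivalences.

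The matrix $\widehat D_\mu(\tau_i)$ is a constant matrix plus a matrix whose nonzero entries are distinct indeterminates. The rank of such a mixed matrix is computable in polynomial time [10, Ch. 4]. □

**Remark 1.** A closed pair violating condition 2 certifies unidentifiability at every regular coefficient value. The proof of Theorem 1 shows that it produces a relation satisfied by all trajectories, so further experiments cannot help.

**Remark 2.** The argument for equation $i$ uses only the variables occurring in that equation. Once these are measured, additional sensors have no effect on the identifiability of its coefficients.

The semi-explicit linear model studied in [1] is

$$
E\dot x=Ax,\qquad E=\operatorname{diag}(I_{n_1},0). \tag{6}
$$

Let $A$ have independent free entries on a given pattern, and let $S_i$ be the set of columns of the unknown entries in row $i$. Define a bipartite graph with equation vertices $(i,k)$, $0\le k<n$, and variable vertices $(j,l)$, $0\le l\le n$. Join equation $(i,k)$ to variable $(j,k)$ when $A_{ij}$ is free, and to variable $(i,k+1)$ when $i\le n_1$.

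**Matching condition.** For each $i$, after the variable vertices $S_i\times\{0\}$ are deleted, some matching covers all equation vertices.

**Corollary 2 (Identifiability of semi-explicit DAEs).** *Suppose (6) is generically regular and fully measured, and $A_{ii}$ is free for every $i\le n_1$. Whatever the index, the unknown entries are generically identifiable if and only if the matching condition holds.*

*Proof.* Scaling the differential rows of $sE-A$ by independent nonzero factors gives a gap-free model with $K=0$ and the same trajectories. Equation (2) holds with $\mu=n$. A matrix whose nonzero entries are distinct indeterminates has full row rank exactly when a matching covers its rows. □

### 3.1 Nonlinear descriptor systems

Consider $n$ equations in $n$ variables,

$$
F_i(\xi_i)=0,\qquad \xi_i=\big(x_j^{(k)}:(i,j)\in\mathcal E,\ 0\le k\le\sigma_{ij}\big), \tag{7}
$$

where each $F_i$ is real analytic near $0$ and $F_i(0)=0$. The entire function $F_i$ is now unknown. Data can at best determine its zero set, that is, determine $F_i$ up to a factor.

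Put $\tau_{ij}=\sigma_{ij}+1$ on $\mathcal E$, so that $\xi_i$ has $|\tau_i|$ components. Let $T(s)$ be the linearization of (7), and compute $\rho$ with $K=0$. Equation $i$ itself gives $\rho(\tau_i)\le|\tau_i|-1$.

**Theorem 3 (Identifiability of nonlinear laws).** *Suppose the coefficients $t_{ijk}$ of $T$ are algebraically independent over $\mathbb Q$, as holds for almost every choice. Suppose also that $\det T$ is nonzero and its roots have negative real parts. The higher-order terms of (7) are arbitrary.*

1. *If $\rho(\tau_i)=|\tau_i|-1$, almost every solution starting near the equilibrium determines law $i$, in the following sense. Let $G$ be analytic on a neighborhood of the closure of $\{\xi_i(t):t\ge0\}$. If $G(\xi_i(t))=0$ on a time interval, then $G$ is a multiple of $F_i$ near $0$.*
2. *Otherwise, some analytic $G$, with $dG(0)$ independent of $dF_i(0)$, vanishes along all solutions starting near the equilibrium. These solutions cannot distinguish $F_i$ from $F_i+\varepsilon G$.*

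*Proof.* See the Appendix. □

### 3.2 Patterns without self-loops

If $A_{ii}=0$ for a differential variable, the entry $s$ of $sE-A$ has no constant term, and Assumption 1 fails. The consequences depend on the index.

*Edmonds' problem* [18] asks whether a square matrix of integer affine forms has a nonzero determinant. No deterministic polynomial-time algorithm is known for it, and one would imply circuit lower bounds [19].

**Theorem 4 (Identifiability without self-loops).** *Consider fully measured models (6) whose pattern is arbitrary, subject to $\det A\not\equiv0$.*

1. *The matching condition is necessary for generic identifiability. It is sufficient if the generic index is at most two.*
2. *There is a pattern of index three, with 14 variables, whose unknown entries satisfy the matching condition and are not generically identifiable.*
3. *When the index is unrestricted, deciding generic identifiability from the pattern and the sets $S_i$ is polynomial-time equivalent to Edmonds' problem.*

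*Proof.* See the Appendix. □

The first two statements parallel the difference between two and three steps that Poljak found for controllability [14].

## 4 Examples

### 4.1 Dense model of index one

Let $A$ in (6) be dense, with $n_1\ge1$ differential and $n_2$ algebraic variables. The multipliers in (2) are constant, so one layer of the array suffices. The algebraic equations must be matched to variables outside $S_i$, which is possible exactly when $|S_i|\le n_1$.

Thus the two off-diagonal blocks of $A$ are jointly identifiable exactly when $n_2\le n_1$. The whole matrix is identifiable exactly when $n_2=0$. This accounts for the three dense experiments in [1, Sec. 4.3].

### 4.2 Feedback without excitation

Consider a plant and a controller with generic polynomial coefficients,

$$
a(d/dt)x_1=b(d/dt)x_2,\qquad f(d/dt)x_2=h(d/dt)x_1.
$$

Take $\tau=(\deg a+1,\deg b+1)$. The plant is determined up to scale exactly when $\rho(\tau)=|\tau|-1$.

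If $\deg f\le\deg b$ and $\deg h\le\deg a$, the pair $c=(1,1)$, $d=\tau$ is closed and has value $|\tau|-2$. If $\deg f>\deg b$, every closed pair with $d\ge\tau$ satisfies $d_1-\tau_1\ge c_1-1$ and $d_2-\tau_2\ge c_2$, so its value is at least $|\tau|-1$. The case $\deg h>\deg a$ is symmetric.

Hence one transient determines the plant up to scale exactly when $\deg f>\deg b$ or $\deg h>\deg a$. This is a deterministic form of the classical requirement of a sufficiently complex controller [20].

### 4.3 An exact constraint

Suppose a model contains the fixed equations $v_1=e_1-e_2$, $v_2=e_2-e_3$ and $v_3=e_3-e_1$. Set $c=1$ on these equations and $d=1$ on $v_1,v_2,v_3$, with zeros elsewhere. The relevant submatrix of $K$ has rank two, so the value is $3-3+2=2$.

No equation can therefore have identifiable unknown coefficients on all three $v_j$. The rank term in (3) detects this instance of Kirchhoff's voltage law, which the zero pattern alone would miss.

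## 5 Conclusion

In a fully measured gap-free linear DAE, with unknowns as in Section 3, every generic failure of identifiability is explained by a count. Some collection of differentiated equations leaves fewer independent signals than one equation has unknown coefficients. The count is efficiently computable at every index and also governs analytic laws near a generic stable equilibrium. Without self-loops, derivative orders can encode arbitrary symbolic determinants.

Three cases remain open here: equations containing unmeasured variables, coefficients shared between equations, and the complexity of patterns without self-loops at a fixed index of three or more. The results concern exact data and give no bound on sensitivity to noise.

## Appendix: Proofs

**PROOF OF LEMMA 1.** Every row $qP$ with $q$ polynomial annihilates $x$. Conversely, suppose $r$ annihilates $x$. Let $r_0$ be its first $m$ entries, and put $\Delta=\det P_0$ and $q=r_0P_0^{-1}$. The row $\Delta q$ is polynomial. Thus $\Delta r-(\Delta q)P$ annihilates $x$ and involves only inputs. By Assumption 2 it is zero, so $r=qP$.

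Suppose $q$ has a pole $\lambda$. It is simple, and its residue $\ell\ne0$ satisfies $\ell P(\lambda)=0$. The row $\Delta q/(s-\lambda)$ equals $\Delta'(\lambda)\ell/(s-\lambda)$ plus a polynomial row. Hence the polynomial row

$$
r_\lambda=\frac{\ell P(s)}{s-\lambda}
$$

annihilates $x$.

Since $\lambda$ is a simple root, $P_0(\lambda)$ has corank one. Thus $\lambda$ determines $\ell$ up to scale, and a nonzero right null vector $v$ satisfies $\ell P_0'(\lambda)v\ne0$. Consequently $r_\lambda$ does not annihilate the zero-input solution $(ve^{\lambda t},0)$. The real trajectories that it annihilates lie in a proper affine subspace. Outside finitely many such subspaces, $q$ is polynomial.

Finally, under Assumption 1, $\Delta$ has degree at most one in each free coefficient. A repeated irreducible factor would therefore depend on $s$ alone. It would have a root $\lambda$ with $\Delta(\lambda)=0$ for all complex coefficient values. But the set of possible matrices $P_0(\lambda)$ does not depend on $\lambda$, so $\Delta$ would vanish identically. Hence $\Delta$ is squarefree, and its roots in $s$ are generically simple. □

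**PROOF OF LEMMA 2.** Put $\delta=\max_{c\le\gamma}g(c)$. If $f\in V(c)$, then $\deg Mf<d(c)$. Membership in $Z$ imposes $|d(c)|-|\tau|$ further linear conditions. Thus $\dim Z\ge\delta$ for every $M$.

For the reverse inequality, it suffices by semicontinuity to find one $M$ with $\dim Z\le\delta$. We use induction on

$$
\sum_{b,a}\sigma_{ba}+R,\qquad R=|d(\gamma)|-|\tau|,
$$

where the sum is over nonzero entries. A *maximizer* is a vector $c\le\gamma$ with $g(c)=\delta$.

*Case 1: all entries are constant.* For a set $U$ of columns, let $V_U$ be the space of vectors in $V$ supported on $U$. Let $\mathcal N(U)$ be the set of rows with a nonzero entry in $U$. Put

$$
\Gamma_k=\{a:\gamma_a>k\},\qquad B_k=\{b:\tau_b\le k\},
$$

$$
h_k(U)=\dim V_U-|\mathcal N(U)\cap B_k|.
$$

Comparing coefficients of $s^k$ shows that $Z$ is the direct sum over $k$ of the kernels of the rows $B_k$ on $V_{\Gamma_k}$.

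We use Rado's theorem [21] in its rank form [10]: generic vectors $w_b$ in subspaces $W_b$, $b\in B$, span a space of dimension

$$
\min_{B'\subseteq B}\Big(\dim\sum_{b\in B'}W_b+|B\setminus B'|\Big).
$$

Apply it to the rows $B_k$, viewed as functionals on $V_{\Gamma_k}$. For some $B'\subseteq B_k$, their generic kernel has dimension $\dim V_U-|B_k\setminus B'|$, where $U$ consists of the columns in $\Gamma_k$ with no nonzero entry in the rows $B'$. This is at most $h_k(U)$. Therefore

$$
\dim Z\le\sum_k\max_{U\subseteq\Gamma_k}h_k(U). \tag{8}
$$

The maximizing sets can be chosen nested. Indeed, $h_k$ is supermodular, and $h_{k+1}-h_k$ is nonincreasing under inclusion. For maximizing sets $U$ and $U'$ at levels $k$ and $k+1$, this gives

$$
h_k(U\cup U')+h_{k+1}(U\cap U')\ge h_k(U)+h_{k+1}(U').
$$

Since $U\cup U'\subseteq\Gamma_k$, the set $U\cap U'$ also maximizes $h_{k+1}$.

Choose maximizing sets $U_0\supseteq U_1\supseteq\cdots$, and let $c_a$ be the number of them containing $a$. Then $c\le\gamma$ and

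$$
\dim V(c)=\sum_k\dim V_{U_k},\qquad |d(c)|-|\tau|=\sum_k|\mathcal N(U_k)\cap B_k|.
$$

The right side of (8) is therefore $g(c)\le\delta$.

*Case 2: some maximizer $c$ has $d(c)\notin\{\tau,d(\gamma)\}$.* Replace $\tau$ by $d(c)$, and denote the resulting space and count by $Z'$ and $g'$. This decreases $R$. Since $d(c')\vee d(c)=d(c'\vee c)$, every $c'\le\gamma$ satisfies

$$
\begin{aligned}
g'(c')&=\dim V(c')-|d(c'\vee c)|+|d(c)|\\
&\le g(c'\vee c)+|d(c)|-|\tau|\\
&\le\dim V(c).
\end{aligned}
$$

By induction, $\dim Z'\le\dim V(c)$ generically. As $Z'$ contains both $V(c)$ and $Z$, we obtain $Z\subseteq V(c)$.

We may thus replace $\gamma$ by $c$ in the original problem without changing the generic $Z$. This also decreases $R$, and induction gives $\dim Z=\delta$.

*Case 3: some $\sigma_{ba}\ge1$, and every maximizer has $d(c)\in\{\tau,d(\gamma)\}$.* Lower $\sigma_{ba}$ by one. The resulting matrices form a subfamily of the original family. For each $c$, only $d_b(c)$ can change, and it decreases by at most one. If it decreases for no maximizer, the maximum count is still $\delta$, and induction finishes the proof.

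Otherwise, let $c$ be a maximizer for which it decreases, and return to the original degrees. Then $c_a>0$, and $c_a+\sigma_{ba}$ strictly exceeds every other term defining $d_b(c)$, including $\tau_b$. In particular, $d(c)=d(\gamma)$.

Obtain $c^-$ from $c$ by decreasing $c_a$ by one. Then

$$
\dim V(c^-)\ge\dim V(c)-1,\qquad |d(c^-)|\le|d(c)|-1.
$$

Maximality of $c$ forces equality in both, and $c^-$ is another maximizer. Since $d(c^-)\ne d(\gamma)$, we have $d(c^-)=\tau$. Hence $R=1$.

Take $f\in V(c)\setminus V(c^-)$, so that $\deg f_a=c_a-1$. If $M_{ba}$ has degree exactly $\sigma_{ba}$, then

$$
\deg(Mf)_b=d_b(c)-1\ge\tau_b.
$$

Thus $f\notin Z$, and $\dim Z\le\dim V(\gamma)-1=g(\gamma)\le\delta$. □

**PROOF OF THEOREM 1.** *Relations from a closed pair.* For a closed pair with $d\ge\tau$, put

$$
Q(c,d)=\{q:\deg q<c,\ \deg qK<d\}.
$$

The conditions separate by powers of $s$, so

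$$
\dim Q(c,d)=|c|-\sum_k\operatorname{rank}K[I_k,J_k].
$$

Closedness gives $\deg qP<d$ on this space. Requiring $\deg qP<\tau$ adds $|d|-|\tau|$ conditions. Hence, for all coefficient values,

$$
\dim\{q:\deg qP<\tau\}\ge|\tau|-\operatorname{val}(c,d). \tag{9}
$$

This argument uses only the positions of the free coefficients. If all $c_i\le\mu$, the same lower bound therefore holds for the left kernel of $\widehat D_\mu(\tau)$.

*Attainment.* Apply Lemma 2 with $N=m+n$, every $\gamma_a=\mu$, and

$$
V=\{(q,qK)^{\mathsf T}:q\in\mathbb R^{1\times m}\},\qquad
M=\begin{bmatrix}T^{\mathsf T}&\operatorname{diag}(\eta)\end{bmatrix},
$$

where $\eta_1,\dots,\eta_n$ are new free constants. The $j$th component of $M(q,qK)^{\mathsf T}$ is $(qT)_j+\eta_j(qK)_j$. Dividing column $j$ of $T$ by $\eta_j$ leaves its coefficients generic. Thus the generic dimension of $Z$ equals the generic dimension $\delta$ of the left kernel of $D_\mu(\tau)$.

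Let $(c,e)\in\mathbb N^m\times\mathbb N^n$ be a maximizer in Lemma 2, and let $d=d(c,e)$ be given by (4). Then $(c,d)$ is closed, $d\ge\tau$ and $d\ge e$. The space $V(c,e)$ embeds in $Q(c,d)$, so

$$
\delta\le|\tau|-\operatorname{val}(c,d)\le m\mu-\operatorname{rank}\widehat D_\mu(\tau)\le\delta.
$$

The last inequality holds because $D_\mu$ is a specialization of $\widehat D_\mu$. This proves statement 1. For large $\mu$, it also shows that (9) is generically attained. Lemma 1 and (2) now give statement 2. □

**PROOF OF THEOREM 3.** *The solution manifold.* We use Pryce's construction [12]. Since $\det T\ne0$, the pattern $\mathcal E$ has a perfect matching. Assignment duality gives integers $c_h^*,d_j^*$ with $d_j^*-c_h^*\ge\sigma_{hj}$ on $\mathcal E$, and equality on a perfect matching of maximum weight. Fix a closed pair $(c,d)$ attaining $\rho(\tau_i)$. By adding a common constant, arrange that $c_h^*>c_h$ and $d_j^*>d_j$ for all $h,j$.

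At $0$, the Jacobian of the total time derivatives $F_h^{(c_h^*)}$ with respect to the $x_j^{(d_j^*)}$ has algebraically independent nonzero entries and a perfect matching. It is therefore nonsingular. The equations $F_h^{(c_h^*)}=0$ define an analytic ODE in the coordinates $x_j^{(l)}$, $l<d_j^*$.

The equations $F_h^{(k)}=0$, $k<c_h^*$, involve only these coordinates. Their differentials at $0$ are independent, because the corresponding rows $s^kT_h$ are independent. They define an invariant analytic manifold $\mathcal M$ whose orbits are the solutions of (7) near the equilibrium. Its tangent space at $0$ is the solution space of the linearized DAE. The eigenvalues of the linearized flow are the roots of $\det T$.

*Projection to the arguments of $F_i$.* Let $\pi:\mathcal M\to\mathbb R^{|\tau_i|}$ record $\xi_i$. The exceptional algebraic set in Theorem 1 is defined over $\mathbb Q$ when $K=0$, so $d\pi(0)$ has rank $\rho(\tau_i)$.

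The map $\pi$ factors through the manifold defined by $F_h^{(k)}=0$, $k<c_h$, in the coordinates $x_j^{(l)}$, $l<d_j$. That manifold has dimension $|d|-|c|=\rho(\tau_i)$. Hence $\pi$ has constant rank near $0$. Its local image is an analytic submanifold of $\{F_i=0\}$ of dimension $\rho(\tau_i)$.

If this image has codimension at least two in $\mathbb R^{|\tau_i|}$, one of its defining functions proves statement 2. Otherwise it coincides near $0$ with the smooth hypersurface $\{F_i=0\}$.

*One trajectory suffices.* Keep only the entries of $T$ on a maximum-weight perfect matching, and let their coefficients range over $\mathbb C$. Their product can be any polynomial of degree $\deg\det T$. The rational map from the coefficients of $T$ to its monic determinant is therefore dominant. Under our hypothesis, the roots $\lambda_1,\dots,\lambda_p$ of $\det T$ are consequently algebraically independent.

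Poincaré's theorem [22] states that an analytic vector field with nonresonant eigenvalues in the open left half-plane is analytically linearizable at its equilibrium. Thus, in complex coordinates on $\mathcal M$, solutions have the form $(\zeta_ke^{\lambda_kt})_k$. Almost every solution has all $\zeta_k\ne0$.

If $G$ vanishes along such a solution on an interval, analyticity extends this to all $t\ge0$. Expanding $G\circ\pi$ gives, for large $t$, an absolutely convergent series

$$
\sum_{\alpha\in\mathbb N^p}G_\alpha\zeta^\alpha e^{(\alpha\cdot\lambda)t}=0.
$$

The exponents are distinct, and only finitely many have real part above any given bound. If some $G_\alpha\ne0$, divide by the slowest exponential decay present. A nonzero finite trigonometric sum would then tend to zero, which is impossible.

So $G\circ\pi=0$ near $0$. In the case of statement 1, $G$ vanishes on the smooth hypersurface $\{F_i=0\}$ and is divisible by $F_i$. □

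**PROOF OF THEOREM 4.** The polynomial $\det(sE-A)$ is homogeneous in $s$ and the free entries, and has degree at most one in each entry. A repeated irreducible factor would have to be $s$, which $\det A\not\equiv0$ excludes. Lemma 1 and (2) therefore apply. With $\tau_i$ the indicator vector of $S_i$, generic identifiability means that every $D_n(\tau_i)$ has generic full row rank.

*Statement 1.* Full row rank requires a matching covering the rows. For the converse, index at most two means $(sE-A)^{-1}=O(s)$ at infinity. Every multiplier in (2) then has degree at most one, so it suffices to consider $D_2(\tau_i)$.

Each differential row at level $1$ has a column at level $2$ that meets no other row. These rows can be discarded. Choose a matching covering the remaining rows, and take the minor on its columns.

The entries in the differential rows of $A$ now occur at most once. Regard the minor as a polynomial in these entries, and extract the coefficient of the product of those used by the matching. Up to sign, this coefficient is a product of two minors of the algebraic rows of $A$, one for each level. Each has distinct free entries and a perfect matching. Both are nonzero polynomials, so the array has generic full row rank.

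*Three components.* Each $*$ below is a separate free entry of $A$.

- A *ring* of length $L$ has equations $\dot u_k=*u_{k+1}$, with indices modulo $L$. Put $u=u_0$. For $k<L$, the derivative $u^{(k)}$ is a nonzero multiple of $u_k$.
- A *differentiator* of length $h$ has equations $0=*w_0+e$ and $\dot w_k=*w_{k+1}$ for $0\le k<h$. Here $e$ is a combination of specified ring states with free coefficients. The variable $w_h$ is algebraic, and $w_k$ is a nonzero multiple of $e^{(k)}$.
- The *probe* has equation $\dot v=*v+\sum_{w\in S}\theta_ww$, where $S$ is a set of differentiator variables. The entries $\theta_w$ are the only unknowns.

In a model assembled from these components, $Ax=0$ generically forces the ring, differentiator and probe variables to vanish in turn. Thus $\det A\not\equiv0$. The initial ring states are arbitrary. By Lemma 1, the unknowns are identifiable exactly when the selected variables are independent linear forms in the ring states.

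*Statement 2.* Take two rings $y,z$ of length three. Attach differentiators of lengths $2,1,1$ to the signals $y-\alpha z$, $y-\beta\dot z$ and $\dot y-\kappa z$, respectively. These are written up to scale, and $\alpha,\beta,\kappa$ are generic. Including the probe, there are $6+7+1=14$ variables. The largest degree of an entry of $(sE-A)^{-1}$ is two, so the index is three.

Select the six signals

$$
\begin{array}{lll}
y-\alpha z,&y-\beta\dot z,&\dot y-\kappa z,\\
\ddot y-\alpha\ddot z,\quad&\dot y-\beta\ddot z,\quad&\ddot y-\kappa\dot z.
\end{array} \tag{10}
$$

They are six forms in six ring states, and all vanish at

$$
(z,\dot z,\ddot z)=(\beta,\alpha,\kappa),\qquad
(y,\dot y,\ddot y)=(\alpha\beta,\beta\kappa,\alpha\kappa).
$$

They are dependent, so the unknowns are unidentifiable.

To verify the matching condition, make the occurrences of free entries in all differentiated equations independent. These equations are triangular: each determines a distinct variable vertex, recursively from the initial ring states and $v$. In particular, they are linearly independent.

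The selected variables become forms with the zero pattern of (10) and independent coefficients. That pattern is a bipartite cycle and has a perfect matching, so the forms are independent. No nonzero combination of rows can then be supported on the selected columns. Deleting those columns preserves full row rank, and the matching condition follows.

*Statement 3.* Full row rank of the arrays $D_n(\tau_i)$ reduces to Edmonds' problem. If an array has more rows than columns, the answer is no. Otherwise, complete each to a square matrix with rows of new indeterminates, and take the direct sum.

For the converse, we may assume that the given $N\times N$ matrix $B$ has only zeros and indeterminates as entries, with repetitions allowed. This is a standard reduction of the kind in [23]. Write integer constants in binary Horner form. The identity

$$
\det\begin{bmatrix}X&a\\b^{\mathsf T}&1\end{bmatrix}=\det(X-ab^{\mathsf T})
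$$

removes each sum, product or sign using a bounded number of new rows and columns. The remaining entries are zeros, ones and indeterminates. Replace every $1$ by one new indeterminate, which homogenizes the determinant.

Take three rings $u,y,z$ of length $L=(N+1)^2$. Attach differentiators of length $L$ to

$$
y,\qquad z,\qquad u^{(N+1)}-\alpha u,\qquad \dot y-\beta y-\kappa z,
$$

and one to $z-\zeta u$ for each indeterminate $\zeta$ of $B$. The coefficients $\alpha,\beta,\kappa$ and all the $\zeta$ take independent generic values.

Write $u^{[i,j]}$ for the derivative of $u$ of order $i(N+1)+j$, and likewise for $y,z$. For $0\le i,j<N$, select

$$
\begin{aligned}
&u^{[i+1,j]}-\alpha u^{[i,j]}\qquad(i<N-1),\\
&z^{[i,j]}-B_{ij}u^{[i,j]},\\
&y^{[i,j+1]}-\beta y^{[i,j]}-\kappa z^{[i,j]},\\
&y^{[i,0]},\qquad y^{[i,N]}.
\end{aligned}
$$

Each is a nonzero multiple of a differentiator variable. All derivative orders are below $L$, so these are $3N^2+N$ forms in $3N^2+N$ independent ring states.

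Set the forms equal to zero. Successive substitution expresses all these states in terms of the $u^{[0,j]}$ and leaves

$$
\kappa\alpha^i\sum_{j=0}^{N-1}B_{ij}\,\beta^{N-1-j}u^{[0,j]}=0,\qquad 0\le i<N.
$$

Thus the selected forms are generically independent exactly when $\det B\not\equiv0$. The pattern has $O(N^4)$ variables and is constructed in polynomial time. □
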